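\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\Res}{\operatorname{Res}}
\newcommand{\Price}{\operatorname{Price}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Qopt}{Q^{\mathrm{opt}}}

\title{Towards Optimal Robust Policies beyond Intrinsic Adversaries:\\
Exact Existence and Sharp Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

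\begin{document}
\maketitle

\begin{abstract}
An optimal robust policy (ORP) is best against its strongest observation
adversary from all starting points at once. Li et al.\ (2025) proved that one
exists if the adversary is intrinsic, that is, unable to display a state with
different optimal actions. We remove this restriction. We first give a necessary
and sufficient condition for an ORP to exist. We then show that, even when the
condition fails, one stationary policy is optimal to higher order in the attack
radius $\eps$. If the transition densities are Lipschitz and the environment has
smoothness $\alpha\in[1,2]$, its robust action values are within
$O(\eps^{\alpha+1})$ of the best attainable by any history-dependent policy, at
every state-action pair. No margin condition is needed, and the exponent is
optimal. Earlier guarantees are of order $\eps$, and the attack itself can cost
$\eps^{\alpha}$. Finally, when $\alpha=2$ and ties between actions are regular,
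the Bellman optimal policy is an ORP up to $O(\eps^{8/3})$ for any norm,
$O(\eps^3)$ for the Euclidean norm, and $O(\eps^4)$ if moreover no three actions
tie. These three exponents are optimal too.
\end{abstract}

\section{Introduction}

Deep reinforcement learning produces strong controllers \citep{mnih}, but small
changes to what a controller observes can destroy its return \citep{huang}.
\citet{zhang20} modelled such attacks by the state-adversarial Markov decision
process (SA-MDP). They showed that there may be no optimal robust policy (ORP),
since the best defense can depend on where the process starts.
\citet{kaplowitz} recently showed that giving the agent memory does not repair
this.

\citet{li24,li25} obtained a positive result. In their intrinsic SA-MDP
(ISA-MDP), the adversary may only display states that have the same optimal
actions as the true state. Their main theorem says that the Bellman optimal
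policy is then a deterministic and stationary ORP. However, the restriction
removes exactly the perturbations that cross a decision boundary, and an
ordinary adversary of radius $\eps$ is free to use them. Against that adversary,
the guarantees we know of that hold for all starting points are of order $\eps$
\citep{bukharin,sun}. They compare with an agent that is not attacked. Such a
comparison cannot separate the loss that every policy must suffer from the loss
that a better defense would avoid.

This paper measures the second loss directly. The \emph{gap} of a policy is the
largest amount by which another policy has a better robust action value, at any
state-action pair. We find that \emph{in smooth environments a single stationary
policy has a gap one order smaller than the worst-case cost of the attack}. The
policy minimizes an adversarial loss averaged over a fixed reference measure.
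Because randomized policies can be mixed observation by observation, this
minimizer nearly minimizes the loss under every slowly varying density at once.
Knowing the starting point or the history is therefore worth little.

\paragraph{Contributions}
\begin{itemize}
\item We characterize the SA-MDPs that have an ORP (Theorem~\ref{thm:exact}).
The existence theorem of \citet{li25} is a special case of one direction. We also
determine the smallest possible gap, up to factors of $1-\gamma$, from the fixed
point of a contraction (Theorem~\ref{thm:res}).
\item We construct a stationary policy with gap $O(\eps^{\alpha+1})$ in every
$\alpha$-smooth environment, for any norm and any number of actions
(Theorems~\ref{thm:general} and~\ref{thm:main}). This is our main result.
\item We show how closely the Bellman optimal policy remains aligned with the
ORP under unrestricted attacks (Theorem~\ref{thm:bellman}), and we prove that all
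exponents in the following table are optimal (Theorem~\ref{thm:lower}).
\end{itemize}

\begin{center}
\begin{tabular}{lll}
\hline
Environment & Policy & Worst-case gap\\
\hline
$1$-smooth, any norm & randomized, stationary & $\Theta(\eps^2)$\\
$2$-smooth, any norm & randomized, stationary & $\Theta(\eps^3)$\\
$2$-smooth, regular ties, any norm & Bellman optimal & $\Theta(\eps^{8/3})$\\
\quad with the Euclidean norm & Bellman optimal & $\Theta(\eps^3)$\\
\quad and no triple ties & Bellman optimal & $\Theta(\eps^4)$\\
\hline
\end{tabular}
\end{center}

\section{Related Work}

\paragraph{Optimal Robust Policies}
The closest work is that of \citet{li24,li25}. Besides proving existence in the
ISA-MDP, they introduce a consistent adversarial robust (CAR) operator and show
that its iterates approach $Q^*$ to within $O(\eps)$ in Lipschitz ISA-MDPs.
\citet{tension} study policy optimization in the same model. For general
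SA-MDPs, \citet{mcmahan} show that optimal defense is NP-hard, and
\citet{kaplowitz} compute approximate equilibria for one given initial
distribution.

\paragraph{Performance Bounds under State Perturbations}
\citet{zhang20} bound the loss of a policy by its sensitivity to perturbations.
\citet{bukharin} study Lipschitz policies in Lipschitz environments, and
\citet{sun} prove that a pessimistic $Q$-iteration loses $O(\eps)$ relative to
$Q^*$. These works assume regularity in the current state. We also assume that
the transition density is Lipschitz in the next state, and
Theorem~\ref{thm:lower}(1) shows that order $\eps$ cannot be improved without an
assumption of this kind. Our operator is an adversarial version of the fast
informed bound of \citet{hauskrecht} for partially observable MDPs.

\paragraph{Adversarial Classification}
Our one-step problem is a cost-sensitive form of adversarial classification, and
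we borrow three ideas from that field. Lower bounds obtained by pairing
confusable points are due to \citet{bhagoji} and \citet{pydi}, and \citet{gtm}
use them to certify optimal boundaries for small radii. Thresholding a randomized
binary rule is the coarea argument used by \citet{bungert}. The benefit of
randomization when three classes conflict only in pairs is known from conflict
hypergraphs \citep{dai}. In addition, the principle that mistakes near a tie are
cheap is the action-gap phenomenon of \citet{farahmand}.

\section{Preliminaries}

\paragraph{Markov Decision Process (MDP)}
The state space $\cS\subset\R^d$ is compact, the action set $\cA$ is finite, the
reward $r$ is bounded and Borel, $\mathbb P$ is a Borel transition kernel, and
$\gamma\in(0,1)$. We write $\cT_B$ for the Bellman optimality operator, $Q^*$ for
its fixed point, and $V^*=\max_aQ^*(\cdot,a)$. Let
\[
\Delta(s,a)=V^*(s)-Q^*(s,a),\qquad \cA^*(s)=\{a:\Delta(s,a)=0\}.
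\]
For functions, $\|\cdot\|_\infty$ is the pointwise supremum norm.

\paragraph{State-adversarial Markov Decision Process (SA-MDP)}
In state $s$ the agent sees an observation $o\in B(s)\subseteq\cS$ chosen by the
adversary. We assume that $s\in B(s)$ and that the graph of $B$ is Borel. A
policy $\pi=(\pi_t)_{t\ge0}\in\Pi$ consists of Borel kernels that choose $a_t$
given $(o_0,a_0,\dots,o_t)$. An adversary $\nu$ consists of universally
measurable kernels that choose $o_t\in B(s_t)$ given $(s_0,o_0,a_0,\dots,s_t)$.
Thus both players may use memory, as in \citet{kaplowitz}. A \emph{rule} $\sigma$
is a Borel kernel from $\cS$ to $\cA$, and we identify it with the stationary
policy that always uses it. In particular, $\pi_0$ is a rule. The robust values
are
\[
\widetilde V^\pi(s)=\inf_\nu V^{\pi\circ\nu}(s),\qquad
\widetilde Q^\pi(s,a)=r(s,a)+\gamma\inf_\nu\int V^{\pi\circ\nu}(x)\,
\mathbb P(dx|s,a),
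\]
where $V^{\pi\circ\nu}$ is the expected discounted return. For stationary $\pi$
these are the usual values under the strongest adversary. The ISA-MDP is the case
in which $\cA^*(o)=\cA^*(s)$ for all $o\in B(s)$.

\paragraph{Optimal Robust Policy (ORP)}
A policy $\pi$ is an ORP if $\widetilde V^\pi\ge\widetilde V^{\pi'}$ everywhere
for all $\pi'\in\Pi$. To measure near-optimality, put
\[
\Qopt(s,a)=\sup_{\pi\in\Pi}\widetilde Q^\pi(s,a),\qquad
\Gap(\pi)=\|\Qopt-\widetilde Q^\pi\|_\infty,\qquad
\Price=\|Q^*-\Qopt\|_\infty .
\]
The competitor in $\Qopt(s,a)$ may be tailored to $(s,a)$. The price is the loss
that no policy can avoid.

\section{Optimal Adversarial Robustness beyond Intrinsic Adversaries}
\label{sec:exist}

We first decide when an ORP exists. We then introduce an operator that measures
how far an SA-MDP is from having a policy with zero gap.

\subsection{Exact Existence of the Optimal Robust Policy}

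\begin{theorem}[Characterization of ORP]\label{thm:exact}
An SA-MDP has an ORP if and only if there is a Borel map $f:\cS\to\cA$ with
\begin{equation}\label{eq:compat}
f(o)\in\cA^*(s)\qquad\text{for all }s\in\cS,\ o\in B(s).
\end{equation}
In that case every ORP $\pi$ satisfies $\widetilde V^\pi=V^*$ and
$\widetilde Q^\pi=Q^*$, and $f$ is a deterministic, stationary and Bellman
optimal ORP.
\end{theorem}

In an ISA-MDP every Borel greedy policy of $Q^*$ satisfies \eqref{eq:compat},
which recovers the existence theorem of \citet{li25}. The converse direction
shows that exact existence is rare for ordinary attacks.

\begin{corollary}[Ball Perturbations]\label{cor:ball}
Let $\cS$ be connected and $B(s)=\{o\in\cS:\|o-s\|\le\eps\}$ with $\eps>0$.
Suppose that the states with a unique optimal action are dense in $\cS$. Then an
ORP exists if and only if one action is optimal in all states.
\end{corollary}

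Both results are proved in Appendix~\ref{app:exact}. They lead us to study the
gap.

\subsection{Informed Robust Operator}

From now on we assume that $\mathbb P(dx|s,a)=p(x|s,a)\,m(dx)$ for a finite Borel
measure $m$ and a Borel function $p$. This covers all finite MDPs.

\begin{definition}[Informed Robust Operator $\cT_{ir}$]
For a bounded Borel function $Q$ and a rule $\sigma$, let
\[
(\cT_\sigma Q)(s,a)=r(s,a)+\gamma\int\inf_{o\in B(x)}\sum_b\sigma(b|o)Q(x,b)\,
\mathbb P(dx|s,a),
\]
and let $(\cT_{ir}Q)(s,a)=\sup_\sigma(\cT_\sigma Q)(s,a)$.
\end{definition}

The operator describes an agent that learns each true state one step late. It is
a monotone $\gamma$-contraction, and we denote its fixed point by $\bar Q$. The
\emph{residual} of a rule is $\Res(\sigma)=\|\bar Q-\cT_\sigma\bar Q\|_\infty$.

\begin{theorem}[Relation between Gap and Residual]\label{thm:res}
We have $\Qopt\le\bar Q\le Q^*$. For every rule $\sigma$ and every $\pi\in\Pi$,
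\[
\Gap(\sigma)\le\|\bar Q-\widetilde Q^\sigma\|_\infty
\le\frac{\Res(\sigma)}{1-\gamma},
\qquad
\Gap(\pi)\ge(1-\gamma)\Res(\pi_0).
\]
Hence a policy with zero gap exists if and only if some rule has zero residual.
That rule then has zero gap, and $\Qopt=\bar Q$.
\end{theorem}

The proof is in Appendix~\ref{app:res}.

\begin{remark}
The CAR operator cannot replace $\cT_{ir}$. It takes, at the next state $x$, the
value $\min_{o\in B(x)}Q(x,\arg\max_bQ(o,b))$. \citet{li25} state that the
optimal robust action-value function is a fixed point of it whenever that
function exists, but this fails outside the ISA-MDP. Let $\cS=\cA=\{1,2\}$,
$B(s)=\cS$ and $r(s,a)=\mathbf 1\{a=s\}$, and let the next state always be $1$
with probability $2/3$. A constant observation holds every policy to expected
reward $2/3$ per step, and action $1$ attains this. So a policy with zero gap
exists, and $\Qopt=r+\frac{2\gamma}{3(1-\gamma)}$. The CAR operator maps this
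function to $\Qopt-2\gamma/3$.
\end{remark}

\section{Robustness of Policy under Unrestricted Perturbations}

We now construct a stationary policy with small gap, compare it with the Bellman
optimal policy, and show that the resulting rates cannot be improved.

\subsection{One Policy for All Transition Distributions}

For a bounded Borel function $Q$ and a rule $\sigma$, define the local loss and
the reference loss by
\[
\ell^Q_\sigma(x)=\max_bQ(x,b)-\inf_{o\in B(x)}\sum_b\sigma(b|o)Q(x,b),
\qquad
\cL(\sigma;Q)=\int\ell^Q_\sigma\,dm .
\]
The reference loss is convex in $\sigma$. We call $\sigma$ an
\emph{$\eta$-minimizer for $Q$} if
$\cL(\sigma;Q)\le\inf_{\sigma'}\cL(\sigma';Q)+\eta$. One exists for every
$\eta>0$.

\begin{theorem}[Simultaneous Near-optimality]\label{thm:general}
Suppose that $p\le M$, and let $\hat\sigma$ be an $\eta$-minimizer for $\bar Q$.
\begin{itemize}
\item[(1)] If $|p(o|s,a)-p(x|s,a)|\le\omega$ whenever $o\in B(x)$, then
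\[
\Gap(\hat\sigma)\le\frac{2\omega\,\cL(\hat\sigma;\bar Q)+M\eta}{1-\gamma}.
\]
\item[(2)] If $\Lambda^{-1}p(x|s,a)\le p(o|s,a)\le\Lambda p(x|s,a)$ whenever
$o\in B(x)$, then
\[
\Gap(\hat\sigma)\le\frac{(\Lambda^2-1)\Price+\Lambda^2M\eta}{1-\gamma}.
\]
\end{itemize}
If $|\cA|=2$, then $\hat\sigma$ can be chosen deterministic.
\end{theorem}

The proof is in Appendix~\ref{app:general}. It uses no property of the rewards
and no geometry of the sets $B(s)$. In an ISA-MDP the gap vanishes because the
price does. Part (2) shows that, if densities vary slowly, the gap is a small
fraction of the price, however large the price is.

\subsection{Near-optimal Robust Policy in Smooth Environments}

Let $B(s)=\{o\in\cS:\|o-s\|\le\eps\}$ for an arbitrary norm $\|\cdot\|$.

\begin{definition}[$\alpha$-smooth Environment]\label{def:smooth}
Let $\alpha\in[1,2]$. An environment is $\alpha$-smooth with constant $L$ if $m$
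is Lebesgue measure on $\cS$ and the following hold.
\begin{itemize}
\item[(S1)] We have $|r|\le L$ and $p\le L$, and each $p(\cdot|s,a)$ is
$L$-Lipschitz on $\cS$.
\item[(S2)] For each $a$, the maps $s\mapsto r(s,a)\in\R$ and
$s\mapsto p(\cdot|s,a)\in L^1(\cS)$ are $L$-Lipschitz. If $\alpha>1$, each of
them extends to an $L$-Lipschitz map $F$ on $\R^d$ such that
$F(s+h)+F(s-h)-2F(s)$ has norm at most $L\|h\|^\alpha$.
\end{itemize}
\end{definition}

For $\alpha=1$, condition (S2) is the $(L_r,L_{\mathbb P})$-smoothness used by
\citet{bukharin} and \citet{li25}. Let $\cS_1$ be the set of points within
distance $1$ of $\cS$, and put
\[
L'=L+\frac{L^2}{1-\gamma},\qquad C_*=10\vol(\cS_1)\,L'\,(2d+2)^\alpha .
\]

\begin{theorem}[Existence of a Higher-order ORP]\label{thm:main}
Let the environment be $\alpha$-smooth, and let $0<\eps\le1/(2d+2)$ and
$\eta=C_*\eps^{\alpha+1}$.
\begin{itemize}
\item[(1)] Every Borel greedy policy $\pi^*$ of $Q^*$ satisfies
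$\Price\le\|Q^*-\widetilde Q^{\pi^*}\|_\infty\le LC_*\eps^\alpha/(1-\gamma)$.
\item[(2)] Every $\eta$-minimizer $\hat\sigma$ for $\bar Q$ satisfies
\[
\widetilde Q^{\hat\sigma}(s,a)\ \ge\ \widetilde Q^{\pi}(s,a)
-\frac{5LC_*}{1-\gamma}\,\eps^{\alpha+1}
\qquad\text{for all }\pi\in\Pi,\ s\in\cS,\ a\in\cA .
\]
\item[(3)] Let $Q_0=0$, let $\sigma_k$ be an $\eta$-minimizer for $Q_k$, and let
$Q_{k+1}=\cT_{\sigma_k}Q_k$. Then
\[
\|Q_k-\Qopt\|_\infty+\Gap(\sigma_k)\le C(\gamma^k+\eps^{\alpha+1}),
\]
where $C$ depends only on $L$, $C_*$ and $\gamma$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:main}. The constants do not depend on $|\cA|$,
and actions may tie on arbitrary sets. The iteration in part (3) solves one
convex problem per step. Its accuracy is $O(\eps^2)$ or better against
unrestricted adversaries, compared with the $O(\eps)$ bound for the CAR iteration
against intrinsic adversaries, which does not assume (S1).

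\subsection{Alignment with the Bellman Optimal Policy}

In a $2$-smooth environment each $Q^*(\cdot,a)$ extends to $\R^d$ with a
Lipschitz gradient (Appendix~\ref{app:bellman}). Let $|\cdot|$ be the Euclidean
norm, let $g_{ab}=Q^*(\cdot,a)-Q^*(\cdot,b)$, and let $\Gamma_j(t)$ be the set of
$x\in\cS$ at which at least $j$ actions have $\Delta(x,\cdot)\le t$.

\begin{definition}[Regular Ties]
A $2$-smooth environment has regular ties with constant $c_0>0$ if the following
hold.
\begin{itemize}
\item[(R1)] If distinct actions $a,b$ have $\Delta(x,\cdot)\le c_0$ at
$x\in\cS$, then $|\nabla g_{ab}(x)|\ge c_0$. If a third action $b'$ does too,
then $|t\nabla g_{ab}(x)+t'\nabla g_{ab'}(x)|\ge c_0$ whenever $t^2+t'^2=1$.
\item[(R2)] Each density $\rho=p(\cdot|s,a)$, extended by zero, satisfies
$|\sqrt{\rho(x)}-\sqrt{\rho(y)}|\le L|x-y|$ for all $x\in\Gamma_2(c_0)$ and
$y\in\R^d$ with $|x-y|\le c_0$.
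\end{itemize}
\end{definition}

Condition (R1) says that the action values cross transversally. Condition (R2)
holds, for example, if the ties are interior to $\cS$ and the densities are
bounded below near them.

\begin{theorem}[Near-optimal Robustness of the Bellman Optimal Policy]
\label{thm:bellman}
Suppose that the ties are regular. There are $C,\eps_0>0$, depending only on $d$,
the norm, $\cS$, $|\cA|$, $\gamma$, $L$ and $c_0$, with the following property.
Let $0<\eps\le\eps_0$ and $0\le\delta\le\eps$. Let $Q$ be bounded and Borel with
$\|\cT_BQ-Q\|_\infty\le(1-\gamma)\delta$, and let $\pi$ be a Borel greedy policy
of $Q$. Then
\[
\Gap(\pi)\le C\eps\delta+C\cdot
\begin{cases}
\eps^{8/3}&\text{for any norm,}\\
\eps^{3}&\text{for the Euclidean norm,}\\
\eps^{4}&\text{for the Euclidean norm, if }\Gamma_3(c_0)=\emptyset .
\end{cases}
\]
\end{theorem}

The proof is in Appendix~\ref{app:bellman}. With $\delta=0$, a deterministic and
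stationary policy that gives up no natural return is an ORP to higher order. With
$\delta>0$, the theorem converts the Bellman infinity-error advocated by
\citet{li25} into a guarantee on robust returns.

\subsection{Necessity of the Rates and Assumptions}

\begin{theorem}[Lower Bounds]\label{thm:lower}
Fix $\gamma\in(0,1)$ and $\alpha\in[1,2]$. For each item there is $c>0$ such
that, for all small $\eps$, an environment with the stated properties exists. Its
state space and its regularity constants do not depend on $\eps$.
\begin{itemize}
\item[(1)] The reward and the kernel (in total variation) are Lipschitz in the
current state, but there is no Lipschitz density, and every policy has
$\Gap\ge c\eps$.
\item[(2)] The environment is $\alpha$-smooth, $\Price\ge c\eps^\alpha$, and
every policy has $\Gap\ge c\eps^{\alpha+1}$.
\item[(3)] The environment is $2$-smooth, $r$ and $p$ are affine in each state
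variable, and every policy has $\Gap\ge c\eps^3$.
\item[(4)] The environment is $\alpha$-smooth with three actions, and every
deterministic policy has $\Gap\ge c\eps^\alpha$.
\item[(5)] The ties are regular, the attack uses the maximum norm, and a Bellman
optimal policy has $\Gap\ge c\eps^{8/3}$.
\item[(6)] The ties are regular, the attack is Euclidean, and a Bellman optimal
policy has $\Gap\ge c\eps^3$.
\item[(7)] The ties are regular, $d=1$, $|\cA|=2$, and every policy has
$\Gap\ge\gamma(1-\gamma)\eps^4/8$.
\end{itemize}
In (6) and (7) the environment itself does not depend on $\eps$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. By (2), no comparison with $Q^*$ could
yield Theorem~\ref{thm:main}(2). By (3), further smoothness does not improve that
theorem, and by (4), its use of randomization is necessary.

\section{Conclusion and Future Work}

An exact ORP exists only when every observation admits an action that is optimal
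at all states that can produce it. For transitions with Lipschitz densities, a
stationary policy is nevertheless optimal up to $O(\eps^{\alpha+1})$, and under
regular ties the Bellman optimal policy is itself optimal to higher order.

Several questions remain. Our rates do not cover deterministic dynamics, and
their constants may be large in high dimension. Under regular ties with triple
ties or a non-Euclidean norm, we only know that the worst-case gap of the
\emph{best} policy lies between orders $\eps^4$ and $\eps^3$. We have also not
studied how to run the iteration of Theorem~\ref{thm:main}(3) from samples.

\appendix

\section{Proofs of Optimal Adversarial Robustness}

\subsection{Characterization of ORP}\label{app:exact}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Telescoping the Bellman optimality equation gives, for all $\pi$ and $\nu$,
\begin{equation}\label{eq:pdl}
V^*(s)-V^{\pi\circ\nu}(s)=\E\sum_{t\ge0}\gamma^t\Delta(s_t,a_t)\ge0 .
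\end{equation}
If \eqref{eq:compat} holds, all terms vanish for $\pi=f$. So
$\widetilde V^f=V^*$ and $f$ is an ORP. It is Bellman optimal because
$s\in B(s)$.

Conversely, let $\pi$ be an ORP and let $D=\|V^*-\widetilde V^\pi\|_\infty$,
which is finite. Fix $s$ and $a\in\cA^*(s)$. Let $\pi'$ play $a$ whatever it
sees, and then start $\pi$ afresh. Given the first step, the remainder of any
adversary is again an adversary, so the continuation is worth at least
$V^*(s_1)-D$. Hence
\[
\widetilde V^\pi(s)\ge\widetilde V^{\pi'}(s)\ge Q^*(s,a)-\gamma D
=V^*(s)-\gamma D .
\]
Thus $D\le\gamma D$ and $D=0$. By \eqref{eq:pdl}, $V^{\pi\circ\nu}=V^*$ for every
$\nu$, and so $\widetilde Q^\pi=Q^*$. For $o\in B(s)$, consider the adversary
that displays $o$ at $s$ and is truthful elsewhere. The term $t=0$ of
\eqref{eq:pdl} shows that $\pi_0(\cdot|o)$ is supported on $\cA^*(s)$. Order the
actions and let $f(o)$ be the first action in this support. Then $f$ is Borel and
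satisfies \eqref{eq:compat}.
\end{proof}

The same proof works if adversaries are restricted to stationary deterministic
maps.

\begin{proof}[Proof of Corollary~\ref{cor:ball}]
A constant optimal action satisfies \eqref{eq:compat}. Conversely, let $f$
satisfy \eqref{eq:compat} and let $\|o-o'\|<\eps$. A state close enough to $o$
with a unique optimal action is within $\eps$ of both points, so $f(o)=f(o')$.
Thus $f$ is locally constant, hence constant, and its value is optimal
everywhere.
\end{proof}

\subsection{Relation between Gap and Residual}\label{app:res}

We use the following fact \citep[Propositions 7.47 and 7.50]{bs}. Let $F(x,y)$ be
bounded and Borel on a Borel subset of a product of Borel spaces, with nonempty
$x$-sections. Then $\inf_yF(x,y)$ is universally measurable, and for every
$\xi>0$ a universally measurable selector attains it to within $\xi$.

In particular, the integrals defining $\cT_\sigma$ and $\cL$ make sense. Both
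$\cT_\sigma Q-r$ and $\cT_{ir}Q-r$ are Lipschitz functions of
$p(\cdot|s,a)\in L^1(m)$. This density is a Borel function of $(s,a)$ because
$L^1(m)$ is separable. So both operators preserve bounded Borel functions. They
are monotone, and adding a constant $t$ to $Q$ adds $\gamma t$ to the result, so
they are $\gamma$-contractions. Since $\cT_{ir}Q\le\cT_BQ$, we get
$\bar Q\le Q^*$.

\begin{lemma}\label{lem:tele}
(a) Every $\pi\in\Pi$ satisfies $\widetilde Q^\pi\le\cT_{\pi_0}\bar Q\le\bar Q$.
(b) If $Q$ is bounded and Borel and $\cT_\sigma Q\ge Q-\xi$ for a constant $\xi$,
then $\widetilde Q^\sigma\ge Q-\xi/(1-\gamma)$.
\end{lemma}

\begin{proof}
Put $(s_{-1},a_{-1})=(s,a)$ and start the policy at
$s_0\sim\mathbb P(\cdot|s,a)$. Let $\E_t$ condition on the history through
$(s_{t-1},a_{t-1})$, and let $h_t$ be the part of that history seen by the agent.

(a) Let the adversary choose $o_t\in B(s_t)$ to minimize
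$\sum_b\pi_t(b|h_t,o_t)\bar Q(s_t,b)$ to within $\xi$. For fixed $h_t$, the
kernel $\pi_t(\cdot|h_t,\cdot)$ is a rule. Therefore
\[
r(s_{t-1},a_{t-1})+\gamma\E_t\bar Q(s_t,a_t)
\le(\cT_{\pi_t(\cdot|h_t,\cdot)}\bar Q)(s_{t-1},a_{t-1})+\xi
\le\bar Q(s_{t-1},a_{t-1})+\xi .
\]
Multiply by $\gamma^t$, take expectations and sum, using the middle expression
for $t=0$. The return is at most $(\cT_{\pi_0}\bar Q)(s,a)+\xi/(1-\gamma)$. Now
let $\xi\to0$.

(b) Against any adversary,
\[
r(s_{t-1},a_{t-1})+\gamma\E_tQ(s_t,a_t)\ge(\cT_\sigma Q)(s_{t-1},a_{t-1})
\ge Q(s_{t-1},a_{t-1})-\xi ,
\]
and we sum in the same way.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:res}]
Lemma~\ref{lem:tele} gives $\Qopt\le\bar Q$ and the bounds for $\sigma$. Given
$\pi$, let $D=\|\bar Q-\widetilde Q^\pi\|_\infty$. Consider the policy that uses
a rule $\sigma$ once and then starts $\pi$ afresh. After it plays $a_0$ at $s_0$,
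its conditional return is at least $\bar Q(s_0,a_0)-D$. Hence
$\Qopt\ge\cT_\sigma\bar Q-\gamma D$, and the supremum over $\sigma$ gives
$\Qopt\ge\bar Q-\gamma D$. Thus $D\le\gamma D+\Gap(\pi)$. By
Lemma~\ref{lem:tele}(a), $\Res(\pi_0)\le D\le\Gap(\pi)/(1-\gamma)$.
\end{proof}

\section{Proofs of the Existence of Near-optimal Robust Policies}

\subsection{Simultaneous Near-optimality}\label{app:general}

For $\rho=p(\cdot|s,a)$, the definitions give
\begin{equation}\label{eq:onestep}
(\cT_BQ-\cT_\sigma Q)(s,a)=\gamma\!\int\!\rho\,\ell^Q_\sigma\,dm,
\qquad
(\cT_BQ-\cT_{ir}Q)(s,a)=\gamma\inf_{\sigma'}\int\!\rho\,\ell^Q_{\sigma'}\,dm .
\end{equation}
Since $\cT_B\bar Q\le Q^*$ and $\cT_{ir}\bar Q=\bar Q\ge\Qopt$, it follows that
\begin{equation}\label{eq:price}
\gamma\inf_{\sigma}\int\rho\,\ell^{\bar Q}_\sigma\,dm\le\Price .
\end{equation}

\begin{lemma}[Reweighting]\label{lem:mix}
Let $\hat\sigma$ be an $\eta$-minimizer for $Q$. Let $\theta:\cS\to[0,M]$ and
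$\underline\rho,\overline\rho:\cS\to\R$ be bounded and Borel, with
$\underline\rho(x)\le\theta(o)\le\overline\rho(x)$ whenever $o\in B(x)$. Then,
for every rule $\sigma$,
\[
\int\underline\rho\,\ell^Q_{\hat\sigma}\,dm
\le\int\overline\rho\,\ell^Q_\sigma\,dm+M\eta .
\]
\end{lemma}

\begin{proof}
Define the rule
\[
\sigma'(\cdot|o)=\Big(1-\frac{\theta(o)}M\Big)\hat\sigma(\cdot|o)
+\frac{\theta(o)}M\,\sigma(\cdot|o).
\]
When $o\in B(x)$ is displayed at $x$, it loses at most
$(1-\theta(o)/M)\ell^Q_{\hat\sigma}(x)+(\theta(o)/M)\ell^Q_\sigma(x)$. Local
losses are nonnegative, so
\[
\ell^Q_{\sigma'}\le(1-\underline\rho/M)\,\ell^Q_{\hat\sigma}
+(\overline\rho/M)\,\ell^Q_\sigma .
\]
Integrate, use $\cL(\sigma';Q)\ge\cL(\hat\sigma;Q)-\eta$, and rearrange.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
(1) Apply Lemma~\ref{lem:mix} with $\theta=(\rho-\omega)_+$,
$\underline\rho=\rho-2\omega$ and $\overline\rho=\rho$. By \eqref{eq:onestep},
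every $Q$ and every $\eta$-minimizer $\hat\sigma$ for $Q$ satisfy
\begin{equation}\label{eq:add}
\|\cT_{ir}Q-\cT_{\hat\sigma}Q\|_\infty\le2\omega\,\cL(\hat\sigma;Q)+M\eta .
\end{equation}
Take $Q=\bar Q$ and apply Theorem~\ref{thm:res}.

(2) Take $\theta=\rho/\Lambda$, $\underline\rho=\rho/\Lambda^2$ and
$\overline\rho=\rho$. Then
$\int\rho\,\ell^{\bar Q}_{\hat\sigma}\,dm\le
\Lambda^2\inf_\sigma\int\rho\,\ell^{\bar Q}_\sigma\,dm+\Lambda^2M\eta$. By
\eqref{eq:onestep} and \eqref{eq:price},
$\Res(\hat\sigma)\le(\Lambda^2-1)\Price+\Lambda^2M\eta$, and
Theorem~\ref{thm:res} applies again.

Finally, let $\cA=\{1,2\}$. For $t\in(0,1)$, let $f_t(o)=1$ if
$\hat\sigma(1|o)>t$ and $f_t(o)=2$ otherwise. The local loss at $x$ is
$|\bar Q(x,1)-\bar Q(x,2)|$ times the supremum over $B(x)$ of the probability of
the worse action. That supremum for $\hat\sigma$ equals the length of the set of
$t$ for which $f_t$ plays the worse action somewhere in $B(x)$. So
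$\ell^{\bar Q}_{\hat\sigma}=\int_0^1\ell^{\bar Q}_{f_t}\,dt$. By Fubini's
theorem, some $f_t$ is also an $\eta$-minimizer.
\end{proof}

\subsection{Rates in Smooth Environments}\label{app:main}

The next lemma replaces a margin condition. It needs only a lower bound on second
differences, a property that survives the supremum in $\cT_{ir}$.

\begin{lemma}[Loss of a Greedy Rule]\label{lem:greedy}
Let $R=(2d+2)\eps\le1$. Suppose that each $Q(\cdot,a)$ is $L'$-Lipschitz on
$\cS$. If $\alpha>1$, suppose also that it extends to an $L'$-Lipschitz function
on $\R^d$ with
\begin{equation}\label{eq:semi}
Q(x+h,a)+Q(x-h,a)-2Q(x,a)\ge-L'\|h\|^\alpha\qquad(x,h\in\R^d).
\end{equation}
Then every Borel greedy rule $f$ of $Q$ has $\cL(f;Q)\le C_*\eps^\alpha$.
\end{lemma}

\begin{proof}
For $\alpha=1$ we have $\ell^Q_f\le2L'\eps$ pointwise, which suffices. Let
$\alpha>1$. The function $V=\max_aQ(\cdot,a)$ is $L'$-Lipschitz and inherits
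\eqref{eq:semi}, so
\[
E_x(k):=V(x+k)+V(x-k)-2V(x)\ge-L'\|k\|^\alpha .
\]
Let $o=x+h\in B(x)$ and $a=f(o)$. By \eqref{eq:semi} at $o$, we have
$Q(x,a)\ge2V(o)-V(x+2h)-L'\eps^\alpha$. Since
$E_x(2h)=E_{x+h}(h)+2E_x(h)+E_{x-h}(h)$, we obtain
\begin{equation}\label{eq:second}
V(x)-Q(x,a)\le E_{x+h}(h)+L'\eps^\alpha\le E_x(2h)+4L'\eps^\alpha .
\end{equation}

We next remove the dependence on $h$. The second-difference bound for $V$ at
$x+2h$ and $x-2h$ gives
$E_x(2h)\le\frac12\big(E_x(2h+z)+E_x(2h-z)\big)+L'\|z\|^\alpha$. Averaging over
$\|z\|\le2d\eps$, we see that $E_x(2h)$ is at most the mean of $E_x+L'R^\alpha$
over the ball of radius $2d\eps$ about $2h$. This ball lies in $\{\|k\|\le R\}$,
where $E_x+L'R^\alpha\ge0$, and the ratio of the two volumes is
$(1+1/d)^d\le e$. Let $\bar E(x)$ be the mean of $E_x$ over $\{\|k\|\le R\}$. As
$4\eps^\alpha\le R^\alpha$, \eqref{eq:second} yields
\[
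\ell^Q_f(x)\le e\bar E(x)+4L'R^\alpha\qquad(x\in\cS).
\]
The right side is nonnegative on all of $\R^d$.

Let $\phi(x)=(1-\operatorname{dist}(x,\cS))_+$. For $\|k\|\le R$, a change of
variables gives
\[
\int\phi(x)E_x(k)\,dx
=-\int\big(\phi(x+k)-\phi(x)\big)\big(V(x+k)-V(x)\big)\,dx
\le2\vol(\cS_1)L'R^2 .
\]
Therefore
$\cL(f;Q)\le\int\phi\,(e\bar E+4L'R^\alpha)\le\vol(\cS_1)L'(2eR^2+4R^\alpha)
\le C_*\eps^\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\|u\|_\infty\le L/(1-\gamma)$, then by (S2) the function
$r(s,a)+\gamma\int u(x)p(x|s,a)\,dx$ satisfies the hypotheses of
Lemma~\ref{lem:greedy}. So does any supremum of such functions. The functions
$Q^*$, $\bar Q$ and $Q_k$ are bounded by $L/(1-\gamma)$ on $\cS\times\cA$, so the
lemma applies to all of them.

(1) By \eqref{eq:onestep} and $p\le L$, we have
$\cT_{\pi^*}Q^*\ge Q^*-LC_*\eps^\alpha$. Apply Lemma~\ref{lem:tele}(b).

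(2) Let $Q$ be $\bar Q$ or $Q_k$, and let $\hat\sigma$ be an $\eta$-minimizer for
it. Then $\cL(\hat\sigma;Q)\le C_*\eps^\alpha+\eta\le2C_*\eps^\alpha$. By
\eqref{eq:add} with $\omega=L\eps$ and $M=L$,
\[
\|\cT_{ir}Q-\cT_{\hat\sigma}Q\|_\infty\le\xi:=5LC_*\eps^{\alpha+1}.
\]
For $Q=\bar Q$, Theorem~\ref{thm:res} proves the claim. It also gives
$\|\bar Q-\Qopt\|_\infty\le\xi/(1-\gamma)$.

(3) The last display gives
$\|Q_{k+1}-\bar Q\|_\infty\le\gamma\|Q_k-\bar Q\|_\infty+\xi$, so
$\|Q_k-\bar Q\|_\infty\le(\gamma^kL+\xi)/(1-\gamma)$. It also gives
$\Res(\sigma_k)\le2\gamma\|Q_k-\bar Q\|_\infty+\xi$. The claim follows from
Theorem~\ref{thm:res} and the bound on $\|\bar Q-\Qopt\|_\infty$.
\end{proof}

\section{Proof of Alignment with the Bellman Optimal Policy}\label{app:bellman}

\begin{proof}[Proof of Theorem~\ref{thm:bellman}]
Constants $C,c>0$ depend only on the quantities in the statement, and $\eps$ is
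small in terms of them. By (S2), each $Q^*(\cdot,a)$ extends to a Lipschitz
function on $\R^d$ with second differences at most $C|h|^2$ in absolute value.
Such a function is semiconvex and semiconcave, so it has a $C$-Lipschitz gradient
\citep[Corollary 3.3.8]{cs}. We extend $\Delta$ accordingly. Contraction of
$\cT_B$ gives $\|Q-Q^*\|_\infty\le\delta$, and Theorem~\ref{thm:main}(1) gives
\[
\kappa:=2\|Q^*-\bar Q\|_\infty\le C\eps^2 .
\]
Write $\ell_\sigma=\ell^{\bar Q}_\sigma$ and
$\bar g_{ab}=\bar Q(\cdot,a)-\bar Q(\cdot,b)$, so that
$|\bar g_{ab}-g_{ab}|\le\kappa$ on $\cS$. Fix a transition density $\rho$ and a
rule $\sigma$. By \eqref{eq:onestep} and Theorem~\ref{thm:res}, it suffices to
bound $\int\rho(\ell_\pi-\ell_\sigma)$ from above. We will pair almost all the
loss of $\pi$ with states across the decision boundary, so that $\sigma$ must
lose nearly as much on each pair.

Choose a constant $K$ such that each $\Delta(\cdot,a)$ changes by at most
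$(K-2)\eps$ between points with $\|x-y\|\le2\eps$. Since
$\Delta(o,\pi(o))\le2\delta$, we have $\Delta(x,\pi(o))\le K\eps$ for
$o\in B(x)$. Hence $\ell_\pi\le C\eps$ everywhere, and $\ell_\pi=0$ outside
$\Gamma_2(K\eps)$.

\medskip\noindent\textbf{Step 1: volumes near ties.}
Let $Z_{ab}=\{x\in\cS:\Delta(x,a),\Delta(x,b)\le K\eps\}$. By (R1) there is a
constant $r_0>0$ such that, on the Euclidean $r_0$-ball about any $z\in Z_{ab}$,
the function $g_{ab}$ has slope at least $c_0/2$ in the direction of
$\nabla g_{ab}(z)$. By Fubini's theorem,
\begin{equation}\label{eq:v1}
\vol\{y:|y-z|\le r_1,\ |g_{ab}(y)|\le t\}\le Cr_1^{d-1}t
\qquad(0<r_1\le r_0,\ t\ge0).
\end{equation}
Covering $Z_{ab}$ by at most $C$ balls of radius $r_0/2$ centered in it, we get
\begin{equation}\label{eq:v2}
\vol\{y\text{ within Euclidean distance }r_0/2\text{ of }Z_{ab}:
|g_{ab}(y)|\le t\}\le Ct .
\end{equation}
So the $\eps$-neighborhood of $Z_{ab}$ has volume at most $C\eps$. Taking a
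maximal $\eps$-separated subset, we cover $Z_{ab}$ by $C\eps^{1-d}$ Euclidean
$\eps$-balls centered in $Z_{ab}$.

Suppose that three actions $a,b,b'$ have $\Delta\le4K\eps$ at $z\in\cS$. By (R1),
on a ball of constant radius about $z$, the map $(g_{ab},g_{ab'})$ multiplies
distances by at least $c_0/2$ on every plane parallel to the span of its two
gradients at $z$. On each such plane, the set where both components are $O(\eps)$
has area $O(\eps^2)$. Fubini's theorem and a covering give
\begin{equation}\label{eq:v3}
\vol\Gamma_3(4K\eps)\le C\eps^2 .
\end{equation}

\medskip\noindent\textbf{Step 2: exceptional states.}
We set aside three sets and bound their contributions to $\int\rho\,\ell_\pi$.
\begin{itemize}
\item The set $\Gamma_3(4K\eps)$ contributes at most
$C\eps\vol\Gamma_3(4K\eps)$.
\item At points of $\Gamma_2(K\eps)$ within $\|\cdot\|$-distance $3\eps$ of
$\R^d\setminus\cS$, (R2) gives $\rho\le C\eps^2$. By \eqref{eq:v2} they
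contribute at most $C\eps^4$.
\item On $\Gamma_2(\kappa)\setminus\Gamma_3(4K\eps)$ only the two nearly tied
actions can be played, so $\ell_\pi\le2\kappa$. By \eqref{eq:v2} this set
contributes at most $C\kappa^2\le C\eps^4$.
\end{itemize}
Every other state $x$ with $\ell_\pi(x)>0$ has a unique best action $a$ and a
unique second best action $b$, and these are the same for $Q^*$ and $\bar Q$. Let
$X_{ab}\subseteq Z_{ab}$ be the set of such states. For $x\in X_{ab}$, some
$o'\in B(x)$ has $\pi(o')=b$. Therefore
\begin{equation}\label{eq:reach}
\ell_\pi(x)=\bar g_{ab}(x),\qquad g_{ab}(o')\le2\delta .
\end{equation}

\medskip\noindent\textbf{Step 3: attack directions.}
For $g=g_{ab}$ we construct an $N$-Lipschitz field $v=v_{ab}=-v_{ba}$ on $\R^d$,
with $\|v\|\le1$ and $N\ge1$, and a number $\tau\ge0$. They will satisfy, for all
$o$ within $\|\cdot\|$-distance $\eps$ of $Z_{ab}$,
\begin{equation}\label{eq:field}
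\langle\nabla g(o),v(o)\rangle\ge c,
\qquad
g(o')\ge g(o)-\tau\quad\text{whenever }\|o'-o-\eps v(o)\|\le\eps .
\end{equation}
Note that $|\nabla g(o)|\ge c_0/2$ at these points.

For the Euclidean norm take $v=\nabla g/\max(|\nabla g|,c_0/2)$. Squaring
$|o'-o-\eps v(o)|\le\eps$ gives $\langle v(o),o'-o\rangle\ge|o'-o|^2/(2\eps)$.
Hence $g(o')-g(o)\ge(c_0/(4\eps)-C)|o'-o|^2\ge0$. So we may take $N=C$ and
$\tau=0$.

For a general norm, let $v$ be the Euclidean projection of $\eps^{-2/3}\nabla g$
onto the unit ball of $\|\cdot\|$. The variational inequality of the projection
gives $\langle\nabla g,u\rangle\le\langle\nabla g,v\rangle+C\eps^{2/3}$ for all
$\|u\|\le1$. This proves the first part of \eqref{eq:field}. Writing
$o'=o+\eps(v(o)-u)$, it also gives $g(o')\ge g(o)-C\eps^{5/3}-C\eps^2$. So we may
take $N=C\eps^{-2/3}$ and $\tau=C\eps^{5/3}$.

In both cases $\eps N$ is small. Thus $\Phi_{ab}(o)=o+\eps v_{ab}(o)$ is a
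bi-Lipschitz bijection of $\R^d$, with Jacobian
$J_{ab}=1+O(\eps N)\in[1/2,2]$ almost everywhere.

\medskip\noindent\textbf{Step 4: pairing.}
By \eqref{eq:reach} and \eqref{eq:field}, $g_{ab}\le\tau+2\delta$ on
$\Phi_{ab}^{-1}(X_{ab})$. By \eqref{eq:v2}, the part of this set on which
$g_{ab}\ge0$ has volume at most $C(\tau+\delta)$. Its image contributes at most
$C\eps(\tau+\delta)$ to $\int\rho\,\ell_\pi$. Let
$O_{ab}=\Phi_{ab}^{-1}(X_{ab})\cap\{g_{ab}<0\}$ be the rest. For $o\in O_{ab}$
put
\begin{align*}
x&=\Phi_{ab}(o)=o+\eps v_{ab}(o),&w^+&=\rho(x)J_{ab}(o),&h^+&=\bar g_{ab}(x),\\
y&=\Phi_{ba}(o)=o-\eps v_{ab}(o),&w^-&=\rho(y)J_{ba}(o),&h^-&=\bar g_{ba}(y).
\end{align*}
Since $x$ is not exceptional, $o$ and $y$ lie in $\cS$, so $o\in B(x)\cap B(y)$.
By \eqref{eq:field}, $g_{ab}(y)\le-c\eps+C\eps^2<-\kappa$. Also
$\Delta(y,a)\le K\eps$, while all actions other than $a,b$ have
$\Delta(y,\cdot)>3K\eps$. So at $y$ the best action is $b$ and the second best is
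$a$, for both $Q^*$ and $\bar Q$. It follows that $0<h^\pm\le C\eps$ and
\[
w^+\ell_\sigma(x)+w^-\ell_\sigma(y)
\ge w^+h^+\big(1-\sigma(a|o)\big)+w^-h^-\big(1-\sigma(b|o)\big)
\ge\min(w^+h^+,w^-h^-).
\]

As $(a,b)$ ranges over ordered pairs, the sets $\Phi_{ab}(O_{ab})$ and
$\Phi_{ba}(O_{ab})$ are pairwise disjoint. Indeed, the only two on which $a$ is
best and $b$ is second best are $\Phi_{ab}(O_{ab})$ and $\Phi_{ab}(O_{ba})$.
These are disjoint because $\Phi_{ab}$ is injective and $g_{ab}$ has opposite
signs on $O_{ab}$ and $O_{ba}$. Changing variables therefore gives
$\int\rho\,\ell_\sigma\ge\sum_{a\ne b}\int_{O_{ab}}\min(w^+h^+,w^-h^-)\,do$. On
the other hand, $\Phi_{ab}(O_{ab})$ contributes exactly
$\int_{O_{ab}}w^+h^+\,do$ to $\int\rho\,\ell_\pi$. Hence
\begin{equation}\label{eq:sum}
\int\rho(\ell_\pi-\ell_\sigma)
\le\sum_{a\ne b}\int_{O_{ab}}(w^+h^+-w^-h^-)_+\,do
+C\big(\eps\tau+\eps\delta+\eps^4+\eps\vol\Gamma_3(4K\eps)\big).
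\end{equation}

\medskip\noindent\textbf{Step 5: the unmatched loss.}
Taylor expansion at $o$ gives
$h^+-h^-=\bar g_{ab}(x)+\bar g_{ab}(y)\le-2|g_{ab}(o)|+C\eps^2$. By (R2),
$\rho(x)-\rho(y)\le C\eps\sqrt{\rho(x)}$. Since $\rho\le L$, it follows that
$w^+-w^-\le C\eps N\sqrt{\rho(x)}$. Thus
\begin{equation}\label{eq:unmatched}
w^+h^+-w^-h^-=w^+(h^+-h^-)+(w^+-w^-)h^-
\le C\eps^2N\sqrt{\rho(x)}-\rho(x)|g_{ab}(o)| .
\end{equation}

Take one of the $\eps$-balls from Step 1, with center $z$, and let
$\zeta=\sqrt{\rho(z)}$. We integrate the positive part of \eqref{eq:unmatched}
over those $o\in O_{ab}$ for which $x$ lies in this ball. They satisfy
$|o-z|\le C\eps$, and $|\sqrt{\rho(x)}-\zeta|\le L\eps$ by (R2).
\begin{itemize}
\item If $\zeta\le2L\eps$, the integrand is at most $C\eps^3N$, and the integral
is at most $C\eps^{d+3}N$.
\item Otherwise $\zeta/2\le\sqrt{\rho(x)}\le2\zeta$. The integrand is at most
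$C\eps^2N\zeta$, and it vanishes unless $|g_{ab}(o)|\le C\eps^2N/\zeta$. By
\eqref{eq:v1}, the integral is at most $C\eps^{d+3}N^2$.
\end{itemize}
Summing over the $C\eps^{1-d}$ balls and inserting in \eqref{eq:sum}, we conclude
that
\[
\int\rho(\ell_\pi-\ell_\sigma)
\le C\big(\eps^4N^2+\eps\tau+\eps\delta+\eps\vol\Gamma_3(4K\eps)\big).
\]
The first two terms are $O(\eps^{8/3})$ for any norm and $O(\eps^4)$ for the
Euclidean norm. The last term is $O(\eps^3)$ by \eqref{eq:v3}, and it is zero if
$\Gamma_3(c_0)=\emptyset$.
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}

In all our examples the transitions do not depend on the action. Then $Q^*-r$ and
$\bar Q-r$ do not depend on the action either. So greedy policies of $r$ are
Bellman optimal, and $\ell^{\bar Q}_\sigma=\ell^r_\sigma=:\ell_\sigma$. By
Theorem~\ref{thm:res} and \eqref{eq:onestep}, every policy $\pi$, rule $\sigma$
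and transition density $\rho$ satisfy
\begin{equation}\label{eq:lb}
\Gap(\pi)\ge\gamma(1-\gamma)\int\rho\,(\ell_{\pi_0}-\ell_\sigma)\,dm .
\end{equation}

Two examples use sums of disjointly supported bumps
$\eps^\alpha\psi((x-x_j)/\eps)$, where $\psi\ge0$ is a fixed nonzero smooth
function with compact support. Such a sum is $C$-Lipschitz, and its second
differences are at most $C\min(\eps^\alpha,\eps^{\alpha-2}|h|^2)\le C|h|^\alpha$
in absolute value. So it satisfies (S2) uniformly in $\eps$.

\subsection{Lower Bounds for All Policies}

Let $\cS=[-1,1]$, $r(x,1)=g(x)$ and $r(x,2)=0$. Except in item (1), let
$p(x|s,a)=(2+sx)/4$. The densities $\rho_\pm=p(\cdot|\pm1,a)$ satisfy
$\rho_++\rho_-=1$. Suppose that every rule has $\int\ell_\sigma\,dm\ge\lambda$,
and that two rules $\sigma_\pm$ satisfy
\[
\int\rho_+\ell_{\sigma_+}\,dm+\int\rho_-\ell_{\sigma_-}\,dm\le\lambda-\xi .
\]
Adding the two instances of \eqref{eq:lb} shows that every policy has
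$\Gap\ge\gamma(1-\gamma)\xi/2$.

To find $\lambda$, regard $g_+\,dm$ and $g_-\,dm$ as positive and negative mass.
If equal amounts of the two can be shown the same observation $o$, every rule
loses at least that amount on them, because $\sigma(1|o)+\sigma(2|o)=1$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(1)]
Let $g(x)=x$, and let the next state be $\pm\eps$ with probability $(2\pm s)/4$.
Let $m$ be counting measure on $\{\pm\eps\}$, so again $\rho_++\rho_-=1$. Both
states can be shown $0$, so $\lambda=\eps$. The constant rules
$\sigma_+\equiv1$ and $\sigma_-\equiv2$ each lose $\eps/4$. Hence $\xi=\eps/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(2)]
Let $\psi$ be supported in $[0,1]$, and let $x_j=-1+2j\eps$ for
$0\le j<\lfloor1/\eps\rfloor$. Put
\[
\Psi(x)=\eps^\alpha\sum_j\psi\big((x-x_j)/\eps\big),\qquad
g(x)=\Psi(x)-\Psi(x-\eps).
\]
All of $[x_j,x_j+2\eps]$ can be shown $x_j+\eps$, so
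$\lambda=\int\Psi\ge c\eps^\alpha$. As $\rho_\pm\ge1/4$, \eqref{eq:price} gives
$\Price\ge\gamma\lambda/4$. The rules $\sigma_+\equiv2$ and $\sigma_-\equiv1$
together lose
$\int\Psi(x)\big(\rho_+(x)+\rho_-(x+\eps)\big)\,dx=(1-\eps/4)\lambda$. Hence
$\xi=\eps\lambda/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(3)]
Let $g(x)=x+1-\sqrt2\,\eps$. Use the coordinate $u=(x+1)/\eps\ge0$ and measure
mass in units of $\eps^2$. The signed mass density is $u-\sqrt2$, the attack
radius is $1$, and the negative mass totals $1$.

For $u\in[0,\sqrt2]$, match $u$ with $u+2$ through the observation $u+1$, with
density $\min(\sqrt2-u,\,u+2-\sqrt2)$. This matches mass $1-(2-\sqrt2)^2/2$. The
remaining negative mass is $(2-\sqrt2)^2/2$, which equals the unused positive
mass on $[\sqrt2,2]$. Both lie in $[0,2]$ and can be shown $u=1$. Hence
$\lambda=\eps^2$.

Let $\sigma_+\equiv1$ and let $\sigma_-$ be greedy. Their losses are $|g|$ on
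$[0,\sqrt2]$ and on $[\sqrt2-1,\sqrt2+1]$ respectively. Each has total
$\eps^2$, and their centroids are $u=\sqrt2/3$ and $u=\sqrt2$. Since $\rho_\pm$
are affine in $x$ with slopes $\pm1/4$, we get $\xi=\sqrt2\,\eps^3/6$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(7)]
Let $g(x)=x$. The ties are regular with $c_0=1/4$. Matching $x\in[-2\eps,0]$ with
$x+2\eps$ gives $\lambda=\int_{-2\eps}^0\min(-x,x+2\eps)\,dx=\eps^2$. For
$|t|<\eps$, the rule that plays $1$ exactly when $o>t$ has $\rho_+$-weighted loss
\[
\int_{t-\eps}^{t+\eps}|x|\,\frac{2+x}4\,dx
=\frac{\eps^2+t^2+\eps^2t}2+\frac{t^3}6 .
\]
At $t=-\eps^2/2$ this is at most $\eps^2/2-\eps^4/8$. The reflected rule does
equally well for $\rho_-$. Hence $\xi=\eps^4/4$.
\end{proof}

\subsection{Lower Bounds for Deterministic and Bellman Optimal Policies}

Here $\cS=[-1,1]^2$, and the next state has a fixed density $\rho$. By
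\eqref{eq:lb}, it suffices to exhibit one better rule.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(4)]
Use the Euclidean norm and uniform $\rho$. Place $c\eps^{-2}$ disjoint squares of
side $10\eps$ in $\cS$. At the center of each, put an equilateral triangle of
side $1.9\eps$ with vertices labelled $1,2,3$. Let $r(\cdot,j)$ be the sum of
bumps of radius $\eps/100$ centered at the vertices labelled $j$. Each bump has
the same integral, of order $\eps^{\alpha+2}$.

The midpoint of a side can be displayed from every point of the two adjacent
bumps. A deterministic rule therefore loses one of these two bumps entirely. As
this holds for all three sides, it loses at least two bumps per triangle.

No point is within $\eps$ of three bumps, because $1.9/\sqrt3>1.01$. So the rule
that chooses uniformly among the labels of the bumps within $\eps$ of the
observation, and arbitrarily if there are none, loses at most half of each bump.
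It saves at least half a bump per triangle, which is $c\eps^\alpha$ in total.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(5)]
Let $w=\eps^{2/3}/2$ and $\varphi(x)=w^2\sin(x/w)$, so that $|\varphi|\le\eps$
and $|\varphi''|\le1$. The two actions have rewards $y-\varphi(x)$ and $0$. Let
$\rho(x,y)=\rho_1(x)/2$ with $\rho_1(x)=\frac{15}{16}(1-x^2)^2$. The ties are
regular, uniformly in $\eps$.

Fix $x$ and integrate the local loss over $y$. The rule that plays action $1$
exactly when $y>0$ loses
\[
\int_{-\eps}^\eps|y-\varphi(x)|\,dy=\eps^2+\varphi(x)^2\le\eps^2+w\eps^2/8 .
\]
Let $\varphi(x)+u$ and $\varphi(x)-u'$ be the maximum and minimum of $\varphi$ on
$[x-\eps,x+\eps]\cap[-1,1]$. The greedy rule loses
\[
\tfrac12(\eps+u)^2+\tfrac12(\eps+u')^2\ge\eps^2+\eps(u+u').
\]
For $|x|\le1-\eps$ and small $\eps$,
\[
u+u'\ge|\varphi(x+\eps)-\varphi(x-\eps)|=2w^2\sin(\eps/w)\,|\cos(x/w)|
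\ge w\eps\cos^2(x/w).
\]
By the Riemann--Lebesgue lemma, $\int\rho_1(x)\cos^2(x/w)\,dx\to1/2$. So the
weighted losses differ by at least
$\frac12w\eps^2(\frac12-\frac18-o(1))\ge c\eps^{8/3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(6)]
Let the three actions have rewards $-x$, $\beta y$ and $x$, where
$\beta\in(0,1]$ is chosen below. Let $\sqrt\rho$ be smooth, supported in the
interior of $\cS$, and equal to a positive constant near the origin. For each
fixed $\beta$ the ties are regular.

First work on $\R^2$ with attack radius $1$, and put $z=\beta y$. Given a
function $\varphi$, let $f_\varphi$ play $2$ if $|x|<\varphi(z)$, and otherwise
play $1$ if $x<0$ and $3$ if $x\ge0$. For $\varphi_0(z)=z_+$ this rule is greedy.
Let $\varphi_1(z)=(1+z)/3$ on $(1/2,1)$, and $\varphi_1=\varphi_0$ elsewhere. Put
\[
I(\beta)=\iint(\ell_{f_{\varphi_0}}-\ell_{f_{\varphi_1}})\,dx\,dz .
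\]
The integrand is bounded and supported in $[-2,2]^2$, uniformly in $\beta$. In
the coordinates $(x,z)$, the attack ball shrinks to a horizontal segment as
$\beta\to0$. For almost every $(x,z)$, the actions that the adversary can induce
are eventually those it can induce along that segment. By dominated convergence,
we may compute $\lim_{\beta\to0}I(\beta)$ using horizontal attacks only.

Only $z\in(1/2,1)$ contributes. Let the threshold be $t\in[(1+z)/3,z]$, so that
$1-t<z$. For $x>0$, the worst-case reward is $-x$ if $x<1-t$, is $\min(z,x)$ if
$1-t<x<1+t$, and is $x$ if $x>1+t$. Its integral over $x\in(0,2)$ has
$t$-derivative $2(1-t)-(1+t-z)=1+z-3t$. By symmetry in $x$,
\[
\lim_{\beta\to0}I(\beta)=2\int_{1/2}^1\int_{(1+z)/3}^{z}(3t-1-z)\,dt\,dz
=\frac1{18}.
\]
Fix $\beta$ with $I(\beta)>0$. At radius $\eps$, compare the greedy rule with
$o\mapsto f_{\varphi_1}(o/\eps)$. Their losses differ only within $O(\eps)$ of
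the origin, where $\rho$ is constant. Rewards scale by $\eps$ and areas by
$\eps^2$, so the weighted losses differ by $\rho(0)I(\beta)\eps^3/\beta$.
\end{proof}

\end{document}
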